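# Stochastic Primal-Dual Q-Learning under Arbitrary Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic primal-dual Q-learning (SPD Q-learning) is known to converge when the distribution of its state-action samples settles down. We ask what happens when the behavior policy is only required to keep exploring. The answer is governed by one index, which compares visit probabilities in adjacent windows of about $\sqrt k$ steps around step $k$. If the index vanishes, the learned policy converges to optimality, even on an adaptively generated trajectory. For behaviors that ignore the rewards and the iterates, this condition is also necessary, whatever the transition matrices are. We then determine the worst case. With the step-size constant tuned to the behavior, the error after $T$ samples is $\Theta(1/\sqrt{\log T})$. Removing the drift assumption therefore raises the sample complexity from $O(\varepsilon^{-2})$ to $\exp(\Theta(\varepsilon^{-2}))$.

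**Keywords:** Reinforcement learning (RL), saddle point problem, time-varying behavior policy, Q-learning

## 1. Introduction

Off-policy reinforcement learning (RL) is meant to learn from data collected by another agent, whose behavior may change without notice. Standard Q-learning handles this well. If every state-action pair retains a positive chance of being visited soon, its error after $T$ samples is $\tilde O(T^{-1/2})$ (Qu and Wierman, 2020, Theorem 4 and Section 3).

Less is known about methods based on linear programming (LP). Chen and Wang (2016) use a simulator, and Wolter and Sutter (2025) treat iterate-dependent exploration by adding regularization and a replay buffer. The SPD Q-learning algorithm of Jeong, Lee and He (2018) uses none of these devices. Its sampling distribution merely rescales the equality constraints of an LP, so the optimal value, Q-function and occupancy measure do not depend on it. Nevertheless, their $O(T^{-1/2})$ guarantee assumes that this distribution converges with increments $O(1/k)$. *Which behavior policies can this algorithm actually learn from, and at what cost?*

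*Statement of Contributions:* We answer this question for the unmodified algorithm.

1. We bound the policy error by an oscillation index $\Omega_T$. The behavior may be adaptive, rapidly varying and non-convergent.
2. For behaviors that ignore the rewards and the iterates, we prove that $\mathbb E\Omega_T\to0$ is necessary and sufficient for convergence on all rewards and discount factors.
3. We show that a random step-size constant gives error $O(1/\sqrt{\log T})$ for every such behavior.
4. We prove a matching lower bound, with one state and two actions, against every step-size constant. This separates SPD Q-learning exponentially from standard Q-learning.

Periodic inputs are known to disturb momentum methods (Banman et al., 2022), gradient play in zero-sum games (Fiez et al., 2021; Fujimoto et al., 2024), and linearized primal-dual learning (Baelde, 2026). The closest of these works is Fujimoto et al., who prove resonance for unconstrained continuous-time $2\times2$ periodic games. Our results concern arbitrary inputs and the projected stochastic recursion, and the necessity theorem requires no matching of frequencies. The idea that a bounded sequence looks stationary at a random scale comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

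Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Three technical lemmas are proved in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Pi$ is Euclidean projection, $e_a$ is a basis vector, and $\mathrm i^2=-1$. Products and quotients of vectors are entrywise. Positive constants $c,C$ may change from line to line. They depend only on $|\mathcal S|,|\mathcal A|,\sigma,\zeta,\ell$ and the permitted range of $\alpha$, all defined below. They never depend on $T$ or $\gamma_0$.

## 2. Preliminaries

### 2.1 Problem formulation

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$, where $|\mathcal A|\ge2$. It has transition matrices $P_a$, rewards in $[0,\sigma]$ with means $R_a$, and discount factor $\alpha\in[0,1)$. Stack the $P_a$ and $R_a$ into $P$ and $R$, and put
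$$E=\mathbf 1_{|\mathcal A|}\otimes I_{|\mathcal S|},\qquad \eta=\frac{\sigma}{|\mathcal S|}\mathbf 1,\qquad B=\frac{\sigma}{1-\alpha}.$$
The value of a policy $\pi$ is $V^\pi$, the optimal value is $V^*$, and $Q^*=R+\alpha PV^*$.

### 2.2 LP formulation with Q-function

For every positive vector $m$ indexed by state-action pairs, $(Q^*,V^*)$ solves
$$\min_{Q,V}\ \eta^\top V\quad\text{s.t.}\quad Q\le EV,\qquad m(R+\alpha PV-Q)=0 .$$
Let $\lambda^*$ be the discounted occupancy measure of an optimal policy started from $\eta$. Then
$$E^\top\lambda^*=\eta+\alpha P^\top\lambda^*,\qquad \langle\lambda^*,EV^*-Q^*\rangle=0,\qquad 0\le\lambda^*\le B. \tag{1}$$
The two constraints have optimal multipliers $\lambda^*$ and $\lambda^*/m$. Only the second depends on $m$.

## 3. SPD Q-Learning Algorithm

In round $k$ the learner observes $(s_k,a_k,s_k',\hat r_k)$. Let $\mathcal F_k$ be generated by the earlier rounds. Given $\mathcal F_k$ and $(s_k,a_k)$, the pair $(s_k',\hat r_k)$ follows the MDP. A single trajectory is the case $s_{k+1}=s_k'$. Throughout, we impose the exploration condition of Qu and Wierman (2020).

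**Assumption 1.** There are $\zeta>0$ and an integer $\ell\ge0$ such that
$$m_k(s,a):=\mathbb P[(s_k,a_k)=(s,a)\mid\mathcal F_{k-\ell}]\ge\zeta\qquad\text{for all }s,a\text{ and }k\ge\ell .$$

We set $m_k=m_\ell$ for $k<\ell$. Independent sampling from prescribed distributions is the case $\ell=0$. The assumption also holds along a trajectory if the action probabilities are bounded below and the uniform policy induces an irreducible aperiodic chain.

The learner draws an independent uniform pair $(\hat s_k,\hat a_k)$. For $z=(Q,V,\lambda,\mu)$, the sampled Lagrangian is
$$\hat L_k(z)=\sigma V(\hat s_k)+\mu_{a_k}(s_k)\big[\hat r_k+\alpha V(s_k')-Q_{a_k}(s_k)\big]+|\mathcal S||\mathcal A|\,\lambda_{\hat a_k}(\hat s_k)\big[Q_{\hat a_k}(\hat s_k)-V(\hat s_k)\big].$$
With $G_k=(-\nabla_Q,-\nabla_V,\nabla_\lambda,\nabla_\mu)\hat L_k$, Algorithm 1 of Jeong et al. (2018) is
$$z_{k+1}=\Pi_{\mathcal Z}\big(z_k+\gamma_kG_k(z_k)\big),\qquad \gamma_k=\frac{\gamma_0}{\sqrt{k+1}},$$
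$$\mathcal Z=\{z:\ 0\le Q,V,\lambda\le B,\ \ E^\top\lambda\ge\eta,\ \ 0\le\mu\le B/\zeta\}.$$
The initial point $z_0\in\mathcal Z$ is arbitrary, but does not depend on the rewards.

For $k\ge\ell$ we have $\mathbb E[G_k(z)\mid\mathcal F_{k-\ell}]=F(m_k,z)$, where
$$F(m,z)=\big(m\mu-\lambda,\ \ E^\top\lambda-\eta-\alpha P^\top(m\mu),\ \ Q-EV,\ \ m(R+\alpha PV-Q)\big).$$
Both $G_k$ and $F(m,\cdot)$ are affine, with bounded coefficients and skew-symmetric linear parts. We write $\xi_k=G_k(z_k)-F(m_k,z_k)$.

The output is the dual policy $\hat\pi_T(a|s)\propto\hat\lambda_{a,T}(s)$, where $\hat\lambda_T=\frac1T\sum_{k<T}\lambda_k$. Its error is $\mathcal E_T=\|V^*-V^{\hat\pi_T}\|_\infty$.

## 4. Main Result

Let $t_k=\sum_{j<k}\gamma_j$. Put $m(t)=m_k$ on $[t_k,t_{k+1})$ and $m(t)=m_0$ for $t<0$.

**Definition 1 (Oscillation index).**
$$w(t)=\frac12\int_0^\infty e^{-u}\big[m(t+u)-m(t-u)\big]\,du,\qquad \Omega_T=\frac1T\sum_{k<T}\|w(t_k)\| .$$

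Thus $w(t_k)$ compares roughly the next $1/\gamma_k$ sampling distributions with the previous $1/\gamma_k$.

**Theorem 1.** For every behavior satisfying Assumption 1, every $\gamma_0>0$ and every $T\ge1$,
$$\mathbb E\mathcal E_T\le C\Big(\frac{\gamma_0+\gamma_0^{-1}}{\sqrt T}+\mathbb E\Omega_T\Big).$$

Call a behavior *exogenous* if the conditional law of $(s_k,a_k)$ given $\mathcal F_k$ is a fixed function of $(s_j,a_j,s_j')_{j<k}$. Every prescribed sequence of behavior policies is exogenous. For such a behavior, the law of $(m_k)$ does not depend on the rewards, $\alpha$ or $\gamma_0$.

**Theorem 2.** Fix $P$, $\gamma_0$ and an exogenous behavior, and suppose $\mathbb E\Omega_T\not\to0$. Then for every $\alpha\in[0,1)$, with at most $|\mathcal S|-1$ exceptions, there are deterministic rewards for which $\limsup_T\mathbb E\mathcal E_T>0$. There are no exceptions if no $P_a$ has a negative eigenvalue.

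Consequently, $\mathbb E\mathcal E_T\to0$ for all rewards and discount factors if and only if $\mathbb E\Omega_T\to0$.

**Example 1.** Fix $\gamma_0$. Integration by parts gives $w(t)=\frac12\sum_je^{-|t-t_{j+1}|}(m_{j+1}-m_j)$. Hence increments $O(k^{-b})$, with $1/2<b\le1$, give $\Omega_T=O(T^{1/2-b})$. This slowly drifting regime is the one reached by the argument of Jeong et al., and $b=1$ recovers their rate in expectation.

**Example 2.** Take one state and two actions, and play action 1 with probability $\frac12+\rho\sin(k^\theta)$, where $0<\rho\le\frac14$ and $0<\theta<1$.

- For $\theta<1/2$, Example 1 gives $\Omega_T=O(T^{\theta-1/2})$.
- For $\theta>1/2$, summation by parts and $\sum_{j\le k}\sin(j^\theta)=O(k^{1-\theta})$ give $\Omega_T=O(T^{1/2-\theta})$.
- For $\theta=1/2$, $m(t)$ is asymptotically a sinusoid in $t$, so $\Omega_T$ has a positive limit.

The algorithm therefore converges for all rewards exactly when $\theta\ne1/2$, whatever $\rho$, $\alpha$ and $\gamma_0$ are.

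A bounded sequence cannot oscillate strongly at every scale, which leads to a universal guarantee.

**Theorem 3.** Let the behavior be exogenous and $T\ge2$. Draw $\log\gamma_0$ independently and uniformly from $[-\frac14\log T,\frac14\log T]$. Then $\mathbb E\Omega_T$ and $\mathbb E\mathcal E_T$ are at most $C/\sqrt{\log T}$.

For the lower bounds, consider the *two-action model*: one state, $\sigma=1$, $\zeta=1/4$, and deterministic rewards $R\in[0,1]^2$. The actions are independent, and a *schedule* specifies $p_k=\mathbb P[a_k=1]\in[\frac14,\frac34]$.

**Theorem 4.** Fix $I=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2<1$. In the two-action model, the following hold for all large $T$.

(a)
$$\frac{c}{\sqrt{\log T}}\ \le\ \sup_{(p_k)}\ \inf_{\gamma_0>0}\ \sup_{\alpha\in I,\ R}\ \mathbb E\mathcal E_T\ \le\ \frac{C}{\sqrt{\log T}} .$$

(b) There is a schedule such that, for every $\alpha\in I$ and every distribution of $\gamma_0$, some $R$ gives $\mathbb E\mathcal E_T\ge c/\log T$.

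By (a), accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ samples in the worst case, even when $\gamma_0$ is chosen with full knowledge of the schedule. By (b), the cost remains exponential when $\alpha$ is fixed in advance and $\gamma_0$ is random. Standard Q-learning needs $\tilde O(\varepsilon^{-2})$ samples on the same data.

## 5. Convergence Analysis

We begin with two standard facts. The first is used by Chen and Wang (2016), and the second is the dynamic regret argument of Zinkevich (2003).

**Lemma 1.** Let $D_T=\langle\hat\lambda_T,EV^*-Q^*\rangle$. Then $cD_T\le\mathcal E_T\le CD_T$.

*Proof.* Put $g(s)=\sum_a\hat\pi_T(a|s)(V^*(s)-Q_a^*(s))\ge0$. Since $V^*-V^{\hat\pi_T}=\sum_{j\ge0}(\alpha P_{\hat\pi_T})^jg$, we have $\|g\|_\infty\le\mathcal E_T\le\|g\|_\infty/(1-\alpha)$. Also $D_T=\langle E^\top\hat\lambda_T,g\rangle$ and $\eta\le E^\top\hat\lambda_T\le|\mathcal A|B$. ∎

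**Lemma 2.** Suppose $x_0\in\mathcal Z$ and $x_{k+1}=\Pi_{\mathcal Z}(x_k+\gamma_kg_k)$ with $\|g_k\|\le C$. For every sequence $y_k\in\mathcal Z$,
$$\sum_{k<T}\langle g_k,y_k-x_k\rangle\le C\Big((\gamma_0+\gamma_0^{-1})\sqrt T+\sum_{k<T}\frac{\|y_{k+1}-y_k\|}{\gamma_k}\Big).$$

*Proof.* Projection is nonexpansive and $\mathcal Z$ is bounded, so
$$2\gamma_k\langle g_k,y_k-x_k\rangle\le\|x_k-y_k\|^2-\|x_{k+1}-y_{k+1}\|^2+C\|y_{k+1}-y_k\|+C\gamma_k^2 .$$
Divide by $2\gamma_k$ and sum, using that $1/\gamma_k$ increases. ∎

The lower bounds use the ODE method (Kushner and Yin, 2003). Interpolate the iterates linearly with $z(t_k)=z_k$, and put $z(t)=z_0$ for $t<0$. Let $\mathcal K$ be the space of pairs of paths $(m,z)$ on $\mathbb R$ such that $m$ takes values in the probability vectors with entries at least $\zeta$, and $z$ is $C$-Lipschitz with values in $\mathcal Z$. With the weak* topology for $m$ and locally uniform convergence for $z$, this space is compact and metrizable.

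A pair is a *solution* if $F(m,z)-\dot z$ lies in the outward normal cone of $\mathcal Z$ at $z$ almost everywhere. Equivalently, for all $t<t'$ and $y\in\mathcal Z$,
$$\Psi_{t,t',y}:=\tfrac12\|z(t')-y\|^2-\tfrac12\|z(t)-y\|^2-\int_t^{t'}\langle F(m,z),z-y\rangle\le0 .$$
Since $F$ is affine in $m$, $\Psi$ is jointly continuous in $(m,z,t,t',y,R,\alpha)$. A *stationary solution* is a shift-invariant probability law on solutions.

**Lemma 3.** Let $0\le u<u'$, and suppose the interval $[t_k,t_{k+1})$ containing $u$ has length $\bar\gamma\le1$. The interpolated algorithm satisfies
$$\mathbb E\sup_{u\le t<t'\le u',\ y\in\mathcal Z}(\Psi_{t,t',y})_+^4\le C(1+u'-u)^8\bar\gamma^2 .$$

*Proof.* See Appendix A. ∎

The next proposition is the main step. When all rewards are tied, keeping $\lambda$ on a single action leaves the sampling distribution almost no freedom.

**Proposition 1 (Rigidity).** Let $R\equiv\sigma/2$ and fix an action $a$. Consider a stationary solution with $\lambda_b\equiv0$ for all $b\ne a$. The following hold almost surely.

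(i) For each $s$, either $t\mapsto m(t)(s,a)$ is constant a.e., or $\alpha>0$ and its square agrees a.e. with a meromorphic function $\varphi$ satisfying
$$\lim_{u\to\infty}\varphi(-\mathrm iu)=\frac1{\alpha|\tau|}\quad\text{for a negative eigenvalue $\tau$ of }P_a .$$

(ii) If $|\mathcal S|=1$ and $\alpha>0$, then $V$ and all entries of $Q$ equal $B/2$. Moreover, $\lambda_a=m_a\mu_a=B$ and $\mu_b=0$ for $b\neq a$.

*Proof.* We repeatedly use two facts. A bounded stationary process that is nondecreasing, or nonincreasing, is constant. A Lipschitz function has derivative zero a.e. on each level set.

Write $q=Q-B/2$, $v=V-B/2$ and $n=F(m,z)-\dot z=(n^Q,n^V,n^\lambda,n^\mu)$. Then $R+\alpha PV-Q=\alpha Pv-q$. Subscripts in this proof denote actions.

*Step 1: the unused actions.* Let $b\ne a$. Wherever $q_b(s)<B/2$, we have $\dot q_b(s)\ge m_b(s)\mu_b(s)\ge0$. Hence $q_b$ is nondecreasing, and so constant.

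If $q_b(s)<B/2$, this forces $\mu_b(s)\equiv0$. If $q_b(s)=B/2$, then $\dot\mu_b(s)\le-\zeta(1-\alpha)B/2$ wherever $\mu_b(s)>0$. Boundedness in backward time again gives $\mu_b(s)\equiv0$. Thus $n_b^\mu\le0$, and the equation for $\mu_b$ yields $\alpha P_bv\le q_b$.

*Step 2: a sign.* Split $n_a^\lambda=n^+-n^-$ into positive and negative parts. At each state the directions $e_b$ and $e_b-e_a$ are feasible for $\lambda$, so $n_b^\lambda\le-n^-$. Also, $n^-(s)>0$ only if $\lambda_a(s)=\eta(s)$.

Put $U=v-n^-$. From $0=\dot\lambda_b=q_b-v-n_b^\lambda$ we obtain
$$U\ge q_b\ge\alpha P_bv\ge\alpha P_bU . \tag{2}$$
Since $(I-\alpha P_b)^{-1}$ has nonnegative entries, $U\ge0$.

*Step 3: energy.* Let $\mathcal H=\frac12(\|q_a\|^2+\|v\|^2+\|\lambda_a\|^2+\|\mu_a\|^2)$. The bilinear terms cancel on differentiation, leaving
$$\dot{\mathcal H}=-\langle\eta,U\rangle-\langle\lambda_a,n^+\rangle-\tfrac B2\big(\|n_a^Q\|_1+\|n^V\|_1\big)-\langle\mu_a,n_a^\mu\rangle .$$
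Every coordinate of every term is nonpositive. Hence $\mathcal H$ is constant, and $U$, $n^+$, $n_a^Q$, $n^V$ and $\mu_an_a^\mu$ all vanish.

Put $\nu=m_a\mu_a\ge0$. We now have $v=n^-\ge0$ and $\dot v=\lambda_a-\eta-\alpha P_a^\top\nu$. Where $v(s)>0$, we have $\lambda_a(s)=\eta(s)$ and so $\dot v(s)\le0$. Thus $v$ is constant, and
$$\lambda_a=\eta+\alpha P_a^\top\nu,\qquad\dot\lambda_a=q_a,\qquad\dot q_a=\nu-\lambda_a,\qquad\mu_a\dot\mu_a=\nu(\alpha P_av-q_a). \tag{3}$$

*Step 4: frequencies.* Let $\lambda^0=(I-\alpha P_a^\top)^{-1}\eta>0$ and $x=\lambda_a-\lambda^0$. By (3), $x=\alpha P_a^\top(x+\ddot x)$. The distributional Fourier transform of $x$ is therefore supported where $I-\alpha(1-\omega^2)P_a^\top$ is singular. For real $\omega$, this requires
$$\alpha>0,\qquad\omega^2-1=\frac1{\alpha|\tau|}\quad\text{for a negative eigenvalue $\tau$ of }P_a. \tag{4}$$
Being bounded, $x$ is a finite sum of sinusoids with these frequencies. In particular, $\nu=\lambda_a+\ddot\lambda_a$ has positive time average $\lambda^0$.

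If $v(s')>0$, then $\alpha(P_a^\top\nu)(s')=0$, so $\alpha P_a(s,s')=0$ for every $s$. Hence $\alpha P_av=0$. The last equation in (3) now integrates to $\mu_a^2=\kappa-\lambda_a^2-\dot\lambda_a^2$ for a constant vector $\kappa$.

If $\lambda_a(s)$ is constant, so are $\mu_a(s)$ and $m_a(s)=\lambda_a(s)/\mu_a(s)$. Otherwise, at coordinate $s$,
$$m_a^2=\frac{(\lambda_a+\ddot\lambda_a)^2}{\kappa-\lambda_a^2-\dot\lambda_a^2}\quad\text{a.e.}$$
Along $t=-\mathrm iu$, the largest frequency $\omega$ of $\lambda_a(s)$ dominates. The ratio tends to $(1-\omega^2)^2/(\omega^2-1)=\omega^2-1$, and (4) proves (i).

With one state, (4) has no solution, so $\lambda_a=\nu=B$ and $q_a=0$. If $\alpha>0$, then $v=0$, and (2) gives $q_b=0$. This proves (ii). ∎

### 5.1 Proof of Theorem 1

Jeong et al. compare $\mu_k$ with $\lambda^*/m_k$. We smooth this comparator. Let $\bar m=\frac12e^{-|\cdot|}*m\ge\zeta$, so that $\dot{\bar m}=w$ and $\dot w=\bar m-m$. With $\bar m_k=\bar m(t_k)$ and $w_k=w(t_k)$,
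$$\|\bar m_{k+1}-\bar m_k\|\le\gamma_k\|w_k\|+C\gamma_k^2,\qquad w_{k+1}-w_k=\gamma_k(\bar m_k-m_k)+O(\gamma_k^2). \tag{5}$$
Define
$$y_k=(Q^*,V^*,\lambda^*,\lambda^*/\bar m_k)\in\mathcal Z,\qquad\psi_k=\lambda^*(R+\alpha PV_k-Q_k)/\bar m_k .$$
Skew-symmetry gives $\langle F(m_k,z_k),y_k-z_k\rangle=\langle F(m_k,y_k),y_k-z_k\rangle$. Evaluating the right side with (1) yields
$$TD_T=\sum_{k<T}\langle F(m_k,z_k),y_k-z_k\rangle+\sum_{k<T}\langle\bar m_k-m_k,\psi_k\rangle . \tag{6}$$
Put $A=(\gamma_0+\gamma_0^{-1})\sqrt T+T\Omega_T$.

In the second sum, (5) lets us replace $\bar m_k-m_k$ by $(w_{k+1}-w_k)/\gamma_k$ at a total cost of $C\gamma_0\sqrt T$. Since $\psi_k$ is bounded and $\|\psi_k-\psi_{k-1}\|\le C\gamma_{k-1}$,
$$\Big\|\frac{\psi_k}{\gamma_k}-\frac{\psi_{k-1}}{\gamma_{k-1}}\Big\|\le C\Big(1+\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big).$$
Summation by parts bounds the second sum by $CA$.

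In the first sum, $y_k$ depends on the future. We therefore use the auxiliary sequence of Nemirovski et al. (2009): $\tilde z_0=z_0$ and $\tilde z_{k+1}=\Pi_{\mathcal Z}(\tilde z_k-\gamma_k\xi_k)$. The $k$th summand equals
$$\langle G_k(z_k),y_k-z_k\rangle+\langle-\xi_k,y_k-\tilde z_k\rangle+\langle\xi_k,z_k-\tilde z_k\rangle .$$
By Lemma 2 and (5), the first two terms sum to at most $CA$ on every sample path.

In the third term, for $k\ge\ell$, replace $z_k$ and $\tilde z_k$ by their values at time $k-\ell$, including inside $\xi_k$. This costs $C\gamma_{k-\ell}$ and leaves a term of mean zero. The first $\ell$ rounds cost $C$. Thus $T\,\mathbb ED_T\le C\,\mathbb EA$, and Lemma 1 completes the proof. ∎

### 5.2 Proof of Theorem 2

Let $\theta_T$ be an independent random time with density $1/(T\gamma_k)$ on $[t_k,t_{k+1})$ for $k<T$. This density is monotone on its support and at most $1/(\gamma_0\sqrt T)$. Hence $\theta_T\to\infty$ in probability, and any fixed translation changes its law by $o(1)$ in total variation. By Lemma 3, every limit law of $(m,z)(\theta_T+\cdot)$ is a stationary solution.

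Choose a subsequence along which $\mathbb E\Omega_T$ has a positive limit and the law of $m(\theta_T+\cdot)$ converges to some $\mathsf P$. By exogeneity, neither choice depends on the rewards or $\alpha$.

The functional $w(0)$ is weak* continuous in $m$, and $w$ is Lipschitz in time. Therefore $\mathbb E_{\mathsf P}\|w(0)\|=\lim\mathbb E\Omega_T>0$. So some coordinate $(s,a)$ of $m$ is nonconstant with positive $\mathsf P$-probability.

For $0<\rho\le\sigma/2$, let $R^\rho$ pay $\sigma/2$ for action $a$ and $\sigma/2-\rho$ for every other action. Then $D_T=\rho\sum_{b\ne a}\|\hat\lambda_{b,T}\|_1$. Call $\alpha$ *exceptional* if $\mathbb E\mathcal E_T\to0$ for all these rewards.

Suppose $\alpha$ is exceptional. For each $\rho$, a further subsequence gives a stationary solution with marginal $\mathsf P$. By Lemma 1 it has $\mathbb E\lambda_b(0)=0$, and hence $\lambda_b\equiv0$, for $b\ne a$. A weak limit as $\rho\to0$ satisfies the hypotheses of Proposition 1 and still has marginal $\mathsf P$. Thus alternative (i) holds for $\mathsf P$-almost every path.

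Given finitely many exceptional values of $\alpha$, choose one path, nonconstant in coordinate $(s,a)$, for which (i) holds at all of them. The path determines $\varphi$, and hence the product $\alpha|\tau|$. Distinct exceptional values therefore require distinct negative eigenvalues of $P_a$. There are at most $|\mathcal S|-1$ of these. The final equivalence follows from Theorem 1. ∎

### 5.3 Proof of Theorem 3

Condition on $(m_k)$. Since $w$ is Lipschitz and $t_T\le2T\gamma_{T-1}$,
$$\Omega_T\le\frac2{t_T}\int_0^{t_T}\|w(t)\|\,dt+\frac{C\gamma_0}{\sqrt T}.$$
Put $X=t_T/\gamma_0\ge\sqrt T$ and $f(x)=m(\gamma_0x)\mathbf 1_{[0,X]}(x)$. Neither depends on $\gamma_0$.

Let $K_\gamma$ be the operator with Fourier multiplier $\mathrm i\gamma\omega/(\gamma^2+\omega^2)$. For $0\le x\le X$,
$$w(\gamma_0x)=K_{\gamma_0}f(x)+O\big(e^{-\gamma_0x}+e^{-\gamma_0(X-x)}\big).$$
For $T^{-1/4}\le\gamma_0\le T^{1/4}$, Cauchy–Schwarz therefore gives $\Omega_T\le2X^{-1/2}\|K_{\gamma_0}f\|_{L^2}+CT^{-1/4}$.

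For $\omega\ne0$ we have $\int_0^\infty\gamma\omega^2(\gamma^2+\omega^2)^{-2}d\gamma=\frac12$. By Plancherel's theorem,
$$\int_0^\infty\|K_\gamma f\|_{L^2}^2\,\frac{d\gamma}\gamma=\frac12\|f\|_{L^2}^2\le\frac X2 .$$
The density of $\log\gamma_0$ is $2/\log T$, so $\mathbb E\Omega_T\le2/\sqrt{\log T}+CT^{-1/4}$. Now apply Theorem 1. ∎

### 5.4 Proof of Theorem 4

By Theorem 3, every schedule admits $\gamma_0\in[T^{-1/4},T^{1/4}]$ with $\Omega_T\le C/\sqrt{\log T}$. Theorem 1 then gives the upper bound in (a).

For the lower bounds, write
$$h=\frac{\gamma_0}{\sqrt T},\qquad\kappa_k=\sqrt{\frac T{k+1}},\qquad\omega=\sqrt{1+\alpha^2},\qquad R^\rho=(\tfrac12,\tfrac12-\rho),\qquad\delta=\mathbb E\hat\lambda_{2,T}.$$
Thus $\gamma_k=h\kappa_k$, with $1\le\kappa_k\le3$ for $T/8\le k<T$. Under $R^\rho$, Lemma 1 gives $\mathbb E\mathcal E_T\ge c\rho\delta$.

The next lemma shows that an accurate run must behave like an undamped oscillator.

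**Lemma 4.** There are $\rho,h_*\in(0,\frac14]$, depending only on $I$, with the following property. Suppose $\alpha\in I$, $R=R^\rho$, $|p_k-\frac12|\le\rho$ for all $k$, and $1/(h_*T)\le h\le h_*$. Then
$$Y_k=\frac{Q_{1,k}-\alpha V_k-1/2}{\omega}+\mathrm i\mu_{1,k}$$
satisfies, for integers $k\in J=[T/4,3T/4]$,
$$Y_{k+1}=Y_k+\gamma_k(-\mathrm i\omega p_kY_k-\omega B+\chi_k+d_k). \tag{7}$$
Here $\chi_k$ and $d_k$ are bounded, and $\chi_k$ is a martingale difference. Moreover, $\mathbb E|\chi_k|^2\ge(1-b_k)/8$ for numbers $b_k\ge0$ such that
$$\frac1T\sum_{k\in J}\big(\mathbb E|d_k|+b_k\big)\le C\Big(\delta+h^2+\frac1{hT}\Big). \tag{8}$$

*Proof.* See Appendix B. ∎

Fix this $\rho$. Every schedule below satisfies $|p_k-\frac12|\le\rho$ and equals $\frac12$ outside $[T/2,3T/4]$. Let $\varepsilon=(\log T)^{-1/2}$ for (a) and $\varepsilon=(\log T)^{-1}$ for (b). Let $K\ge1/h_*$ be a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on it.

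**Lemma 5.** Let $T$ be large, $\alpha\in I$ and $h\notin[K/(\varepsilon T),\varepsilon/K]$. Then one of three reward vectors gives $\mathbb E\mathcal E_T\ge c\varepsilon/K$. The three vectors include $R^\rho$ and do not depend on $h$.

*Proof.* See Appendix C. ∎

It remains to treat
$$K/(\varepsilon T)\le h\le\varepsilon/K, \tag{9}$$
for which we use the rewards $R^\rho$.

Let $H:\mathbb R\to[2-\rho,2+\rho]$. We say that a block of consecutive indices is *driven by $H$* if, starting from $x=0$ at its first index,
$$p_k=1/H(x_k),\qquad x_{k+1}=x_k+\kappa_kp_k .$$
This construction does not involve $h$ or $\alpha$.

**Lemma 6.** Assume (9). Let a block of $N$ indices in $[T/2,3T/4]$ be driven by a Lipschitz function $H$ of period $2\pi/f'$. Let $f\le2h$ be a positive integer multiple of $f'$, and let $\hat H(f)$ be the mean of $H(x)e^{\mathrm ifx}$. Then
$$|\hat H(f)|\le C\Big[\frac TN(\delta+h^2)+\frac1{Nf'}+h+\operatorname{Lip}H+\Big|\frac f{\omega h}-1\Big|\Big].$$

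*Proof.* By (7),
$$e^{\mathrm ifx_{k+1}}Y_{k+1}-e^{\mathrm ifx_k}Y_k=h\kappa_ke^{\mathrm ifx_k}(-\omega B+\chi_k+d_k)+O(h^2+|f-\omega h|).$$
Take expectations, sum over the block, and use (8). Since $Y_k$ is bounded,
$$\Big|\sum\kappa_ke^{\mathrm ifx_k}\Big|\le C\Big[T(\delta+h^2)+\frac1h+Nh+N\Big|\frac f{\omega h}-1\Big|\Big].$$
Now $\kappa_k=H(x_k)(x_{k+1}-x_k)$. The sum is therefore a Riemann sum for $\int_0^XH(x)e^{\mathrm ifx}dx$, where $X\ge N/4$, with error at most $CN(h+\operatorname{Lip}H)$. By periodicity, the integral is $X\hat H(f)+O(1/f')$. Divide by $X$ and use $1/h\le2/f'$. ∎

*Proof of the lower bound in (a).* Choose an integer $r$ with $3^{1/r}\le\sqrt{(1+\alpha_2^2)/(1+\alpha_1^2)}$, and put $f_l=3^{l/r}K/(\varepsilon T)$ for $0\le l<r$. Let $M$ be the number of integers $j\ge0$ with $3^jf_0\le2\varepsilon/K$. For large $T$ we have $1\le M\le\log T=\varepsilon^{-2}$.

We use the complex Riesz product of Salem and Zygmund (1947),
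$$\phi(x)=\operatorname{Im}\prod_{j<M}\big(1+\mathrm i\varepsilon\cos(3^jx)\big).$$
It satisfies $|\phi|\le(1+\varepsilon^2)^{M/2}<2$ and $|\phi'|\le3^M$. Balanced ternary expansions are unique, so $\phi(x)e^{\mathrm i3^jx}$ has mean $\varepsilon/2$ for every $j<M$.

Split $[T/2,3T/4]$ into $r$ blocks of length at least $T/(5r)$. Drive block $l$ by $H_l(x)=2+\frac\rho2\phi(f_lx)$. Then $\operatorname{Lip}H_l\le C\varepsilon/K$.

Given $h$ in (9), the choice of $r$ provides $\alpha\in I$, $l<r$ and $j<M$ with $\omega h=3^jf_l$. Apply Lemma 6 to block $l$, with $f'=f_l$ and $f=\omega h$. This gives
$$\rho\varepsilon/4\le C(\delta+\varepsilon/K).$$
For large $K$ we obtain $\delta\ge c\varepsilon$. Together with Lemma 5, this covers every $\gamma_0>0$.

*Proof of (b).* Put $L=\lceil2\sqrt K\log T\rceil$ and $f_l=(1+K^{-1/2})^l/T$ for $0\le l<L$. Split $[T/2,3T/4]$ into $L$ blocks of length at least $T/(5L)$, and drive block $l$ by $2+\rho\cos(f_lx)$.

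For every $\alpha\in I$ and $h$ in (9), some $l$ satisfies $f_l\le\omega h\le(1+K^{-1/2})f_l$. Lemma 6, with $f=f'=f_l$, gives
$$\rho/2\le C(L\delta+K^{-1/2}).$$
Fixing $K$ large yields $\delta\ge c/\log T$. By Lemma 5, the expected errors for three fixed reward vectors therefore sum to at least $c/\log T$, for every $\gamma_0$. Averaging over $\gamma_0$ proves (b). ∎

## 6. Conclusion

SPD Q-learning tolerates both slow and fast changes of behavior. Its convergence is decided by changes on the scale of the inverse step size. A behavior can spread such changes over all scales, which makes the worst-case sample complexity exponential. Three questions remain.

1. *Fixed discount factor:* when $\alpha$ is fixed before $\gamma_0$, our bounds place the worst-case error between $1/\log T$ and $1/\sqrt{\log T}$. We have not determined its exact order.
2. *Other step sizes:* the lower bounds concern the family $\gamma_0/\sqrt{k+1}$, and do not cover step sizes that depend on the visits.
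3. *Primal policy:* our results concern the dual policy. The policy that is greedy for the averaged $Q$ may tolerate a larger class of behaviors.

## Appendix A. Proof of Lemma 3

Put $\xi(t)=\xi_k$ on $[t_k,t_{k+1})$ and $\Xi=\sup_{u\le t\le u'}\|\int_u^t\xi\|$. Nonexpansiveness and the Lipschitz bound on $z$ give
$$\tfrac12\|z_{k+1}-y\|^2-\tfrac12\|z_k-y\|^2\le\int_{t_k}^{t_{k+1}}\langle F(m,z)+\xi,z-y\rangle+C\gamma_k^2 .$$
Sum over the intervals $[t_k,t_{k+1}]$ contained in $[t,t']$. The two incomplete intervals cost $C\bar\gamma$. Integrating the $\xi$ term by parts gives
$$\Psi_{t,t',y}\le C(1+u'-u)(\bar\gamma+\Xi).$$

For $k\ge\ell$, write $\xi_k=\xi_k'+O(\gamma_k)$, where $\xi_k'=G_k(z_{k-\ell})-F(m_k,z_{k-\ell})$. Along each residue class modulo $\ell+1$, the $\xi_k'$ are bounded martingale differences. Indices below $\ell$ contribute at most $C\bar\gamma$ to $\Xi$.

Over the relevant indices, $\sum\gamma_k^2\le C(1+u'-u)\bar\gamma$. Burkholder's inequality gives $\mathbb E\Xi^4\le C(1+u'-u)^4\bar\gamma^2$, and the claim follows. ∎

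## Appendix B. Proof of Lemma 4

Let $z^\circ$ be the point with $Q_1=Q_2=V=B/2$, $\lambda=(B,0)$ and $\mu=(2B,0)$.

*Step 1: a deterministic claim.* There is $\rho\in(0,\frac14]$ with the following property. For $\alpha\in I$ and rewards $R^\rho$, every $(m,z)\in\mathcal K$ satisfying
$$\|m-(\tfrac12,\tfrac12)\|_\infty\le\rho,\qquad\int_{-1/\rho}^{1/\rho}\lambda_2\le\rho,\qquad\sup_{-1/\rho\le t<t'\le1/\rho,\ y\in\mathcal Z}\Psi_{t,t',y}\le\rho \tag{10}$$
has $\|z(0)-z^\circ\|\le1/10$.

Otherwise, let $\rho\to0$ along counterexamples and pass to a limit, noting that $\mathcal Z$ varies continuously with $\alpha$. The limit is a solution with tied rewards, $m\equiv(\frac12,\frac12)$, $\lambda_2\equiv0$ and $\|z(0)-z^\circ\|\ge1/10$.

For this solution $F(m,z^\circ)=0$. Skew-symmetry and $\Psi_{t,t',z^\circ}\le0$ show that $\|z(t)-z^\circ\|$ is nonincreasing, so it is at least $1/10$ for all $t\le0$. Shift the solution by a uniform time in $[-j,0]$, and take a limit law as $j\to\infty$. This is a stationary solution that stays away from $z^\circ$, contradicting Proposition 1(ii).

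*Step 2: localization.* Let $b_k=\mathbb P[\|z_k-z^\circ\|>1/10]$. For $k\in J$, apply Step 1 to the algorithm shifted by $t_k$. If $h_*$ is small, the window $[t_k-1/\rho,t_k+1/\rho]$ involves only indices in $[T/8,T)$.

By Lemma 3 and Markov's inequality, the last condition in (10) fails with probability at most $Ch^2$. The middle condition fails with probability at most $\rho^{-1}\mathbb E\int\lambda_2$, where the integral is over the window. Each time lies in at most $C/h$ windows, and the expected integral over their union is at most $ChT\delta$. Thus
$$\sum_{k\in J}b_k\le CT(\delta+h^2). \tag{11}$$

*Step 3: the remaining variables.* Call round $k$ *good* if $\|z_k-z^\circ\|\le1/10$. For small $h_*$, the coordinates $Q_1,Q_2,V,\mu_1$ are not clipped in good rounds. In other rounds, clipping changes them by at most $C\gamma_k$.

The bounded quantities $Q_2$ and $V+\alpha(Q_1+Q_2)$ have respective drifts
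$$(1-p_k)\mu_2-\lambda_2\qquad\text{and}\qquad(1-\alpha)(\lambda_1+\lambda_2-B).$$
Summing their expected increments over $J$ and using (11) gives
$$\sum_{k\in J}\mathbb E\big[\mu_{2,k}+(B-\lambda_{1,k})\big]\le C\big(T\delta+Th^2+1/h\big). \tag{12}$$
Both terms inside the expectation are nonnegative.

*Step 4: the oscillator.* Since $(1+\alpha)B-\alpha=\omega^2B$, the drift of $Q_1-\alpha V$ is
$$\omega^2(p_k\mu_1-B)+O(\lambda_2+\mu_2+B-\lambda_1).$$
The drift of $\mu_1$ is $-p_k(Q_1-\alpha V-\frac12)$. This gives (7), with $\chi_k$ the sampling noise and $d_k$ the remainder, including clipping. Inequalities (11) and (12) give (8).

In a good round, the two values of $\hat a_k$ give sampled directions for $Q_1-\alpha V$ that differ by $2(1+\alpha)\lambda_1-2\alpha\lambda_2\ge1$. The conditional variance of $\chi_k$ is then at least $1/(4\omega^2)\ge1/8$. ∎

## Appendix C. Proof of Lemma 5

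*Case 1: $h<K/(\varepsilon T)$.* Here $t_T\le2K/\varepsilon$, and $\sum_{k<T}\gamma_k^2\le1$ for large $T$. Run the algorithm with the same sampled actions on the rewards $(\frac12+\rho',\frac12)$ and $(\frac12,\frac12+\rho')$. By skew-symmetry, the two runs satisfy
$$\|z_{k+1}-z_{k+1}'\|\le(1+C\gamma_k^2)\|z_k-z_k'\|+\gamma_k\rho' .$$
For $\rho'=c\varepsilon/K$ with $c$ small, they remain within distance $1/2$. Since $\hat\lambda_{1,T}+\hat\lambda_{2,T}\ge1$,
$$D_T+D_T'=\rho'(\hat\lambda_{2,T}+\hat\lambda_{1,T}')\ge\rho'/2 .$$
Lemma 1 proves the claim in this case. In the other two cases we use $R^\rho$.

*Case 2: $\varepsilon/K<h\le h_*$.* On $[T/4,T/2)$ we have $p_k=\frac12$. By (7), $W_k=Y_k-2\mathrm iB$ satisfies
$$W_{k+1}=(1-\mathrm i\omega\gamma_k/2)W_k+\gamma_k(\chi_k+d_k).$$
Hence
$$\mathbb E|W_{k+1}|^2\ge\mathbb E|W_k|^2+\gamma_k^2(1-b_k)/8-C\gamma_k\mathbb E|d_k| .$$
Since $W_k$ is bounded, summation and (8) give $ch\le C(\delta+h^2+1/(hT))$. Decreasing $h_*$ does not affect these constants, so we may assume that the $h^2$ term is absorbed on the left. The last term is absorbed for large $T$. Thus $\delta\ge ch\ge c\varepsilon/K$.

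*Case 3: $h>h_*$.* Put $c_0=h_*/8$. We show that, from any point of $\mathcal Z$, some sample sequence of bounded length reaches $\lambda_2\ge c_0$. Until this happens, $\lambda_1>1/2$. Always take $a_k=2$, and proceed as follows.

1. Take $\hat a_k=1$. Then $Q_1$ falls by at least $h_*$ per round until it reaches $0$, and $Q_2$ does not decrease. While $Q_2<1/8$, each round leaves $\mu_2\ge c_0$, because $R_2\ge1/4$. After boundedly many rounds, $Q_1=0$ and $Q_2\ge1/8$.
2. Continue with $\hat a_k=1$ while $V>1/16$. Each unprojected update increases $\lambda_2-\lambda_1$ by at least $c_0$. Projection does not decrease this difference, because $e_2-e_1$ is a feasible direction at the projected point. This phase therefore has bounded length.
3. Once $V\le1/16$, take $\hat a_k=2$. This makes $\lambda_2\ge c_0$.

Each prescribed pair $(a_k,\hat a_k)$ has conditional probability at least $1/8$. Splitting the run into blocks of constant length gives $\delta\ge c$. ∎
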